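\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}

\renewcommand{\t}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\tL}{\tilde{\mathbf{\Lambda}}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bD}{\mathbf{\Delta}}
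\newcommand{\QX}{\mathbf{Q_X}}
\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Exact Size of Model-Based Nonidentifiability in Latent Position Random Graphs of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a generalized random dot product graph, the latent positions differ from the spectral embedding of the probability matrix by a random indefinite orthogonal matrix. Agterberg, Tang and Priebe proved that this matrix converges when the model and its dimension are fixed. We prove two finite-sample inequalities for its deviation from the limit and show that both are asymptotically attained, constants included. The first holds in finite or infinite rank, with no eigengap or eigenvalue decay rate. It shows that convergence holds for all models with bounded canonical positions exactly when the embedding is truncated at an eigenvalue level growing faster than $\log n$. The second holds in finite, possibly growing, dimension and does not involve the sizes of the eigenvalues. We further show that no truncation is needed when one side of the signature is finite, that distinct eigenvalues are necessary for convergence without alignment, and that in fixed dimension the fluctuations are Gaussian.
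\end{abstract}

\section{Introduction}

Spectral embeddings turn a network into a point cloud, and latent position models \citep{hoff} say what that cloud estimates. When the edge probabilities come from an indefinite kernel, as in the generalized random dot product graph (GRDPG) of \citet{rubin}, the cloud matches the latent positions only after an indefinite orthogonal transformation. Such a transformation can stretch distances by any factor. Our aim is to determine how much stretching actually occurs.

Formal definitions are in Section \ref{sec:setting}; the problem is roughly as follows. Let $\bX$ hold $n$ iid latent positions in $\mathbb{R}^d$, let $\bP=\bX\bI_{p,q}\bX\t$, and define $\QX$ by $\mathbf{U_P}|\mathbf{\Lambda_P}|^{1/2}\QX=\bX$. \citet{atp} call the ambiguity carried by $\QX$ \emph{model-based nonidentifiability}, and the ambiguity in the eigenvectors \emph{subspace nonidentifiability}. Their main result, Theorem 2 of that paper, is that $\QX$ converges almost surely to a deterministic matrix $\tQ$ if $(\E XX\t)\bI_{p,q}$ has full rank and distinct eigenvalues. Their Corollary 1 allows repeated eigenvalues at the price of an orthogonal alignment. A related limit appears in \citet{solanki}. The best rate we know of is of order $\sqrt{\log n/n}$, for a fixed distribution in fixed dimension \citep[Lemma A.2]{atp2}.

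We study the matrix $\QX\tQ\inv$. It has a natural extension $\bR_n(\tau)$ to kernels of any rank, in which only the eigenvalues of $\bP$ larger than $\tau$ in magnitude are kept. We address three questions:
\begin{enumerate}
\item How large can $\bR_n(\tau)$ be in arbitrary rank?
\item How fast may the dimension of a GRDPG grow?
\item Which hypotheses does the almost sure limit need?
\end{enumerate}

For \emph{arbitrary rank}, let $b$ be twice the supremum of the positive part of the kernel on the diagonal. Our main result, Theorem \ref{thm:main}, implies that for $\tau=o(n)$
\[
\Psi\big(\|\bR_n(\tau)\|^2\big)\le(1+o_\p(1))\frac{b\log(n/\tau)}{\tau},
\qquad
\Psi(y):=y\log\frac{2y^2}{1+y^2}+\frac1y\log\frac{2}{1+y^2}.
\]
Theorem \ref{thm:sharp} exhibits one fixed model that gives equality throughout the range $\sqrt{\log n}\ll\tau\ll n$.

For \emph{growing dimension}, let $K$ be the coherence of the eigenfunctions, defined in \eqref{eq:K}. If $d\to\infty$ and $K\log d\ll n$, then the distance from $\QX\tQ\inv$ to the block orthogonal matrices is at most $(\frac12+o_\p(1))\sqrt{K\log d/n}$, however small or close together the eigenvalues are (Theorem \ref{thm:finite}). Neither the constant $\frac12$ nor the growth condition can be improved.

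For the \emph{almost sure limit}, Theorem \ref{thm:limit} shows that any truncation level $\log n\ll\tau_n\ll n$ suffices, and that the lower restriction cannot be weakened. No truncation is needed if $\min(p,q)<\infty$, whereas for $p=q=\infty$ the untruncated matrix may diverge. Corollary \ref{cor:iff} recovers the theorem of \citet{atp} and proves its converse.

\subsection{Notation}

Matrices are bold. Vectors lie in $\mathbb{R}^d$ or $\ell^2$; in the second case matrices are bounded operators and $\top$ is the adjoint. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\preceq$ for the semidefinite order. Given a diagonal sign matrix $\bJ$, the positive and negative parts of a vector $x$ are $x_\pm=(x\pm\bJ x)/2$. Finally, $a_n\ll b_n$ means $a_n/b_n\to0$.

\section{Setting}\label{sec:setting}

Let $X_1,X_2,\ldots$ be iid with distribution $F$ on a space $\Omega$, let $\kappa:\Omega\times\Omega\to[0,1]$ be a nonzero symmetric kernel, and let $\bP_{ij}=\kappa(X_i,X_j)$ for $i,j\le n$. Given $\bP$, the adjacency matrix $\mathbf A$ has independent Bernoulli$(\bP_{ij})$ entries for $i\le j$. Like the theorem they extend, our results concern $\bP$ and the latent positions.

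\begin{definition}\label{def:model}
The pair $(\kappa,F)$ is a \emph{bounded model} of signature $(p,q)$, where $0\le p,q\le\infty$, if there are orthonormal functions $\phi_j\in L^2(F)$ and nonzero numbers $\lambda_j$, of which $p$ are positive and $q$ are negative, with the following property. Setting $\Phi(x)=(|\lambda_j|^{1/2}\phi_j(x))_j$ and $\bJ=\diag(\sign\lambda_j)$, we have $\sup_x\|\Phi(x)\|<\infty$ and
\[
\kappa(x,x')=\Phi(x)\t\bJ\Phi(x')\qquad\text{for all }x,x'\in\Omega .
\]
We call $Z_i=\Phi(X_i)$ the \emph{canonical positions}, and we put $b=2\sup_x\|\Phi(x)_+\|^2$ and $\nu=\sum_j|\lambda_j|$.
\end{definition}

The law of $Z_i$ is the canonical graph root distribution of \citet{lei}, and the boundedness requirement is condition (3.23) in \citet{tangcape}. Since $\kappa(x,x)\ge0$,
\begin{equation}\label{eq:b}
\|\Phi(x)_-\|^2\le\|\Phi(x)_+\|^2\le b/2,\qquad \nu=\E\|Z_1\|^2\le b .
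\end{equation}
Let $\bZ$ have rows $Z_1\t,\ldots,Z_n\t$, so that $\bP=\bZ\bJ\bZ\t$. We write $Z$ for a generic copy of $Z_i$ and set
\[
\bS=\bZ\t\bZ,\qquad \tL=\diag(\lambda_j),\qquad \bSig=\E ZZ\t=|\tL|,\qquad \bE_n=\bS/n-\bSig .
\]
The matrix $\bSig$ commutes with $\bJ$. By the strong law of large numbers for Hilbert--Schmidt operators, $\|\bE_n\|\to0$ almost surely.

When $d=p+q$ is finite we list the $\lambda_j$ in decreasing order, so that $\bJ=\bI_{p,q}:=\diag(\bI_p,-\bI_q)$. Boundedness is then automatic, because $|\lambda_j\phi_j(x)|=|\int\kappa(x,\cdot)\phi_j\,dF|\le1$.

\subsection{Model-Based Nonidentifiability}

\begin{definition}
For $\tau\ge0$, let $\bL_\tau$ be the diagonal matrix of the eigenvalues of $\bP$ with magnitude greater than $\tau$, in decreasing order. Let $\bU_\tau$ hold corresponding orthonormal eigenvectors, and let $\bJ_\tau=\sign\bL_\tau$. The \emph{spectral embedding} and the \emph{transition matrix} at level $\tau$ are
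\[
\bX_\tau=\bU_\tau|\bL_\tau|^{1/2},\qquad \bR_n(\tau)=|\bL_\tau|^{-1/2}\bU_\tau\t\bZ .
\]
\end{definition}

Writing $\bR=\bR_n(\tau)$, we obtain from $\bP=\bZ\bJ\bZ\t$ the identities
\begin{equation}\label{eq:id}
\bR\bJ\bR\t=\bJ_\tau,\qquad \bR\bJ\bS=\bL_\tau\bR,\qquad \bX_\tau\bR=\bU_\tau\bU_\tau\t\bZ,\qquad \bX_\tau=\bZ\bJ\bR\t\bJ_\tau .
\end{equation}

Consider a GRDPG, by which we mean that $\Omega\subset\mathbb{R}^d$, $\kappa(x,x')=x\t\bI_{p,q}x'$, and $\bD=\E XX\t$ is invertible. The limit found by \citet{atp} is
\[
\tQ=|\tL|^{-1/2}\tilde\bV\t\bD^{1/2},\qquad\text{where }\ \bD^{1/2}\bI_{p,q}\bD^{1/2}=\tilde\bV\tL\tilde\bV\t
\]
is an eigendecomposition. It satisfies $\tQ\bI_{p,q}\tQ\t=\bI_{p,q}$ and $\tQ^{-\top}\bD\tQ\inv=|\tL|$. Hence Definition \ref{def:model} holds with $\Phi(x)=\tQ^{-\top}x$, and $\bX=\bZ\tQ$. Whenever $\bP$ has rank $d$,
\begin{equation}\label{eq:RQ}
\bR_n(0)=\QX\tQ\inv .
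\end{equation}

\subsection{Subspace Nonidentifiability}

A different choice of eigenvectors multiplies $\bR_n(\tau)$ on the left by an orthogonal matrix commuting with $\bJ_\tau$. We therefore use measures of size that ignore this choice. Call a matrix $\bW$ of the same shape as $\bR_n(\tau)$ \emph{block orthogonal} if $\bW\bW\t=\bI$ and $\bW\bJ=\bJ_\tau\bW$. For square matrices this means $\bW\in O(d)\cap O(p,q)$. The two measures are $\|\bR_n(\tau)\|$ and
\[
\delta_n(\tau)=\inf\{\|\bR_n(\tau)-\bW\|:\bW\text{ block orthogonal}\}.
\]
If no eigenvalue is kept, we give them the values $1$ and $0$. The norm $\|\bR_n(\tau)\|$ is nonincreasing in $\tau$. By \eqref{eq:RQ}, Corollary 1 of \citet{atp} is the statement that $\delta_n(0)\to0$ almost surely in a fixed GRDPG.

\section{The Interplay of the Positive and Negative Coordinates}

This section is deterministic. We first compare the two measures. Split $\bR=\bR_n(\tau)$ into blocks $\bR_{++},\bR_{+-},\bR_{-+},\bR_{--}$ according to the signs in $\bJ_\tau$ and $\bJ$.

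\begin{lemma}\label{lem:geom}
Let $z=\max(\|\bR_{+-}\|,\|\bR_{-+}\|)$.
\begin{enumerate}
\item[(a)] The singular values of $\bR$ lie in $[\|\bR\|\inv,\|\bR\|]$, and $\delta_n(\tau)\ge\|\bR\|-1$.
\item[(b)] We have $2z^2\le\|\bR\|^2-1$, and some block orthogonal $\bW$ satisfies $\|\bR-\bW\|\le z+z^2/2$.
\item[(c)] If $\bR$ is square, its polar factor $\bW=\bR(\bR\t\bR)^{-1/2}$ is block orthogonal and $\delta_n(\tau)=\|\bR-\bW\|=\|\bR\|-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $v$ we have $\|v\|=\|\bR\bJ\bR\t v\|\le\|\bR\|\,\|\bR\t v\|$. With the triangle inequality this gives (a).

By \eqref{eq:id}, $\bR_{++}\bR_{++}\t=\bI+\bR_{+-}\bR_{+-}\t$. So the upper left block of $\bR\bR\t$ is $\bI+2\bR_{+-}\bR_{+-}\t$, and $\bR_{++}$ is within $\sqrt{1+z^2}-1\le z^2/2$ of $(\bR_{++}\bR_{++}\t)^{-1/2}\bR_{++}$, which has orthonormal rows. The same holds with the signs exchanged, and the off-diagonal part of $\bR$ has norm $z$. This gives (b).

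If $\bR$ is square, then $\bJ_\tau=\bJ$ by Sylvester's law of inertia, so $\bR^{-\top}=\bJ\bR\bJ$. The polar factors of the two sides are $\bW$ and $\bJ\bW\bJ$, so $\bW$ commutes with $\bJ$. Finally, $\|\bR-\bW\|$ is the largest distance of a singular value from $1$, which is $\|\bR\|-1$ by (a).
\end{proof}

Next, a large transition matrix forces $\bS$ to differ from its reflection $\bJ\bS\bJ$ in some direction. For square matrices, a bound of this kind is due to \citet{slapnicar}. The form below allows truncation and keeps track of the level $\tau$.

\begin{lemma}\label{lem:witness}
Suppose $\bR=\bR_n(\tau)$ has at least one row, and let $y=\|\bR\|^2$. Let $s\in\mathbb{R}$ be such that $\bT=\bS+s\bJ\succeq0$. Then there are a unit vector $e$ and a number $\ell\ge0$ with
\[
e\t\bT e\ge\ell y,\qquad e\t\bJ\bT\bJ e=\ell/y .
\]
If $s=0$, then $\ell>\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:id}, $\bR\bJ\bT=(\bL_\tau+s\bI)\bR$. Hence $\mathbf L:=\bR\bJ\bT\bJ\bR\t=(\bL_\tau+s\bI)\bJ_\tau$ is diagonal and positive semidefinite, and it equals $|\bL_\tau|$ when $s=0$. Take a unit vector $v$ with $\bR\bR\t v=yv$, and put
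\[
\ell=v\t\mathbf Lv,\qquad w=\bR\t v,\qquad w'=\bJ\bR\t\bJ_\tau v .
\]
Then $\|w\|^2=y$, and
\[
w\t\bJ\bT\bJ w=\ell,\qquad (w')\t\bT w'=v\t\bJ_\tau\mathbf L\bJ_\tau v=\ell,\qquad (w')\t\bT w=v\t\mathbf L\bR\bR\t v=\ell y .
\]
The Cauchy--Schwarz inequality for $\bT$ gives $\ell^2y^2\le\ell\,w\t\bT w$. So $w\t\bT w\ge\ell y^2$, which is also true when $\ell=0$. Take $e=w/\sqrt y$.
\end{proof}

\subsection{Examples}

The following family gives equality in Lemma \ref{lem:witness}. It will turn out to be the worst case.

\begin{definition}
Let $\pi_j>0$ be finitely or countably many weights with $2\sum_j\pi_j\le1$. In the \emph{paired blockmodel}, a vertex belongs to each of the classes $(j,1)$ and $(j,2)$ with probability $\pi_j$, and is isolated with the remaining probability. The kernel is $1$ between $(j,1)$ and $(j,2)$ for every $j$, and $0$ otherwise.
\end{definition}

Pair $j$ contributes the eigenvalues $\pm\pi_j$, with eigenfunctions $(1_{(j,1)}\pm1_{(j,2)})/\sqrt{2\pi_j}$. In the two corresponding coordinates, the canonical positions of its classes are the orthonormal vectors $z_1=(1,1)\t/\sqrt2$ and $z_2=(1,-1)\t/\sqrt2$. Thus $b=1$.

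Let $N_j$ and $N_j'$ be the sample sizes of the two classes. If both are positive, the pair gives $\bP$ the eigenvalues $\pm(N_jN_j')^{1/2}$; otherwise it gives no nonzero eigenvalue. The associated rows of the transition matrix are
\[
2^{-1/2}(N_jN_j')^{-1/4}\big(N_j^{1/2}z_1\pm(N_j')^{1/2}z_2\big)\t ,
\]
and this block has singular values $(N_j/N_j')^{\pm1/4}$. Different pairs occupy different rows and columns, so
\begin{equation}\label{eq:paired}
\|\bR_n(\tau)\|^4=\max\Big\{\max\Big(\frac{N_j}{N_j'},\frac{N_j'}{N_j}\Big):N_jN_j'>\tau^2\Big\}.
\end{equation}

\section{Limiting Results}

We begin with the rate function. For $y=e^\theta\ge1$ put
\[
a=\frac{y^2}{1+y^2},\qquad \alpha=\log(2a)=\theta-\log\cosh\theta,\qquad \beta=-\log(2-2a)=\theta+\log\cosh\theta .
\]
Then $e^\alpha+e^{-\beta}=2$, and $\alpha,\beta>0$ when $y>1$. The Kullback--Leibler divergence of Bernoulli$(a)$ from Bernoulli$(1/2)$, and the function $\Psi$ of the introduction, are
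\[
H(y)=a\alpha-(1-a)\beta=\theta\tanh\theta-\log\cosh\theta,\qquad \Psi(y)=(y+y\inv)H(y)=\alpha y-\beta/y .
\]
Since $dH/d\theta=\theta\sech^2\theta$, we have $\frac12\tanh^2\theta\le H\le\frac12\theta^2$. So $\Psi$ increases strictly from $0$ to $\infty$, and $\Psi\ge\cosh\theta-\sech\theta$. Differentiating twice gives $d^2\Psi/d\theta^2=\Psi+2\sech\theta\ge\cosh\theta+\sech\theta\ge2$. Together with $2\log\cosh\theta\le\theta^2$, these facts yield
\begin{equation}\label{eq:psi}
0\le\beta-\alpha\le\theta^2\le\Psi(y)\le\theta^2\cosh\theta,\qquad y\le2+2\Psi(y).
\end{equation}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Consider a bounded model of any signature, and let $n\ge1$, $\tau>0$ and $u>0$. With probability at least
\[
1-\frac{n\nu}{\tau}\cdot\frac{u}{e^u-1-u},
\]
both of the following hold.
\begin{enumerate}
\item[(a)] $\Psi(\|\bR_n(\tau)\|^2)\le bu/\tau$. In particular, $\log\|\bR_n(\tau)\|\le\frac12\sqrt{bu/\tau}$.
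\item[(b)] If $bu/\tau\le1/4$, some block orthogonal $\bW$ satisfies $\|\bR_n(\tau)-\bW\|\le\frac54\sqrt{bu/\tau}$.
\end{enumerate}
\end{theorem}

The proof uses two known facts. The first is Jensen's operator inequality for the logarithm \citep{hansen}: if $\mathbf G\mathbf G\t=\bI$ and $\mathbf C\succ0$, then $\mathbf G(\log\mathbf C)\mathbf G\t\preceq\log(\mathbf G\mathbf C\mathbf G\t)$. The second is a consequence of the concavity theorem of \citet{lieb}, due to \citet[Lemma 3.4]{tropp}: independent positive definite random matrices $\bM_i$ satisfy $\E\tr\exp(\sum_i\log\bM_i)\le\tr\exp(\sum_i\log\E\bM_i)$. Combining them lets us treat $\bS$ and $\bJ\bS\bJ$ in a single exponential moment.

\begin{lemma}\label{lem:mgf}
Let $\bJ$ be a $k\times k$ diagonal sign matrix. Let $Y,Y_1,\ldots,Y_n$ be iid in $\mathbb{R}^k$, with $\|Y_\pm\|^2\le1/2$ and with $\E YY\t$ commuting with $\bJ$. For all real $s$ and $t$,
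\[
\E\tr\exp\Big(\sum_{i=1}^n\big(sY_iY_i\t-t\bJ Y_iY_i\t\bJ\big)\Big)\le\tr\big(\bI+(e^s+e^{-t}-2)\,\E YY\t\big)^n .
\]
\end{lemma}

\begin{proof}
Let $\bV_i$ be the $k\times2$ matrix with columns $Y_i$ and $\bJ Y_i$. The positive and negative parts of $Y_i$ are orthogonal, so
\[
\bV_i\bV_i\t=2(Y_i)_+(Y_i)_+\t+2(Y_i)_-(Y_i)_-\t\preceq\bI .
\]
Hence $\mathbf G_i=[\bV_i,(\bI-\bV_i\bV_i\t)^{1/2}]$ has orthonormal rows. With $\mathbf C=\diag(e^s,e^{-t},1,\ldots,1)$, set
\[
\bM_i=\mathbf G_i\mathbf C\mathbf G_i\t=\bI+(e^s-1)Y_iY_i\t+(e^{-t}-1)\bJ Y_iY_i\t\bJ\succ0 .
\]
Jensen's operator inequality gives $sY_iY_i\t-t\bJ Y_iY_i\t\bJ\preceq\log\bM_i$. The trace exponential is monotone in the semidefinite order, and $\E\bM_i=\bI+(e^s+e^{-t}-2)\E YY\t$. The second fact above now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $y>1$ with $\Psi(y)=bu/\tau$, and let $\theta,\alpha,\beta$ correspond to $y$. We first show that, with the stated probability,
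\begin{equation}\label{eq:event}
\alpha\bS-\beta\bJ\bS\bJ\preceq\tau\Psi(y)\,\bI .
\end{equation}
Let $\mathbf D_k$ be the leading $k\times k$ block of $(\alpha\bS-\beta\bJ\bS\bJ)/b$. By \eqref{eq:b}, Lemma \ref{lem:mgf} applies to the first $k$ coordinates of $Z_i/\sqrt b$. Since $e^\alpha+e^{-\beta}=2$, it gives $\E\tr e^{\mathbf D_k}\le k$. Following \citet{hsu}, we remove the dimension with the function $g(x)=e^x-1-x$, which is nonnegative and increases on $[0,\infty)$. By \eqref{eq:psi},
\[
\E\tr g(\mathbf D_k)\le-\E\tr\mathbf D_k\le\frac{(\beta-\alpha)n\nu}{b}\le\frac{n\nu u}{\tau}.
\]
Markov's inequality gives $\p(\lambda_{\max}(\mathbf D_k)>u)\le n\nu u/(\tau g(u))$. These events increase with $k$, and \eqref{eq:event} holds outside their union. The rest of the proof is deterministic.

For (a), suppose $y':=\|\bR_n(\tau)\|^2>y$. Lemma \ref{lem:witness} with $s=0$ supplies a unit vector $e$ and $\ell>\tau$ with
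\[
e\t(\alpha\bS-\beta\bJ\bS\bJ)e\ge\ell(\alpha y'-\beta/y')>\tau(\alpha y-\beta/y)=\tau\Psi(y),
\]
which contradicts \eqref{eq:event}. The second claim in (a) follows from \eqref{eq:psi}.

For (b), write $\Psi=\Psi(y)\le1/4$, and suppose $z:=\|\bR_{+-}\|>0$. Let $\bR_+=[\bR_{++},\bR_{+-}]$, and let $\bL_+$ be the positive block of $\bL_\tau$. Take a unit vector $v$ with $\bR_{+-}\bR_{+-}\t v=z^2v$, so that also $\bR_{++}\bR_{++}\t v=(1+z^2)v$. The vector $w=\bR_+\t v$ satisfies
\[
\bR_+w_+=(1+z^2)v,\qquad \bR_+w_-=z^2v,\qquad \|w_+\|^2=1+z^2,\qquad \|w_-\|^2=z^2 .
\]
By \eqref{eq:id}, $\bS(w_+-w_-)=\bR_+\t\bL_+v$. Put $\ell=v\t\bL_+v>\tau$ and $r=w_-\t\bS w_+$. Taking inner products with $w_+$ and $w_-$ gives
\[
w_+\t\bS w_+=r+(1+z^2)\ell,\qquad w_-\t\bS w_-=r-z^2\ell .
\]
In particular $r\ge z^2\ell>0$. Now evaluate \eqref{eq:event} at $cw_++w_-$, where $c=z/\sqrt{2+3z^2}$. Using $\alpha+\beta=2\theta$, then $\beta-\alpha\le\Psi$ and $\tau<\ell$, and finally $\ell\le r/z^2$, we find
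\begin{align*}
4c\theta r&\le(\beta-\alpha)\big(c^2w_+\t\bS w_++w_-\t\bS w_-\big)+\tau\Psi\big(c^2(1+z^2)+z^2\big)\\
&\le\Psi\big[c^2\big(r+2(1+z^2)\ell\big)+r\big]\le\Psi r\big[c^2(3+2/z^2)+1\big]=2\Psi r .
\end{align*}
By \eqref{eq:psi} we have $\theta\le1/2$, and so $c^2\le\Psi^2/(4\theta^2)\le\frac14\Psi\cosh\theta\le0.3\Psi$. Therefore $z^2=2c^2/(1-3c^2)\le\Psi$. Replacing $\bJ$ by $-\bJ$ leaves \eqref{eq:event} unchanged and gives the same bound for $\|\bR_{-+}\|^2$. Lemma \ref{lem:geom}(b) then provides $\bW$ at distance at most $\sqrt\Psi+\Psi/2\le\frac54\sqrt\Psi$.
\end{proof}

In finite rank the same two lemmas give a bound free of the sizes of the eigenvalues. Define the \emph{coherence}
\begin{equation}\label{eq:K}
K=2\sup_{x\in\Omega}\max\Big\{\sum_{j:\lambda_j>0}\phi_j(x)^2,\ \sum_{j:\lambda_j<0}\phi_j(x)^2\Big\}.
\end{equation}
Taking expectations shows that $K\ge d$. For a stochastic blockmodel whose smallest class has probability $\pi_{\min}$, Bessel's inequality gives $K\le2/\pi_{\min}$, whatever the connection probabilities.

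\begin{theorem}\label{thm:finite}
For every $d$-dimensional GRDPG, every $n\ge1$ and every $y>1$,
\[
\p\Big(\operatorname{rank}\bP<d\ \text{ or }\ \|\QX\tQ\inv\|^2\ge y\Big)\le d\exp\Big\{-\frac{2n}{K}\big(1-e^{-H(y)}\big)\Big\}.
\]
Outside this event, $\delta_n(0)<\sqrt y-1$. Consequently, along any sequence of GRDPGs with $d\to\infty$ and $K\log d\ll n$,
\[
\delta_n(0)\le\Big(\frac12+o_\p(1)\Big)\sqrt{\frac{K\log d}{n}} .
\]
\end{theorem}

\begin{proof}
Let $s=\alpha-H(y)$ and $t=\beta+H(y)$. Then $as-(1-a)t=0$ and $s+t=2\theta$, so $s>0$ and $t=y^2s$. Also $e^s+e^{-t}=2e^{-H(y)}$. Apply Lemma \ref{lem:mgf} to $Y_i=(K\bSig)^{-1/2}Z_i$, for which $\E YY\t=\bI/K$. The matrix in the exponent is
\[
\mathbf D=\frac sK\,\bSig^{-1/2}(\bS-y^2\bJ\bS\bJ)\bSig^{-1/2},
\]
and we obtain
\[
\p(\lambda_{\max}(\mathbf D)\ge0)\le\E\tr e^{\mathbf D}\le d\Big(1-\frac2K\big(1-e^{-H(y)}\big)\Big)^n .
\]
This is at most the stated bound.

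Suppose $\mathbf D\prec0$, that is, $\bS\prec y^2\bJ\bS\bJ$. Then $\bJ\bS\bJ\succ0$, so $\bZ$ and $\bP$ have rank $d$. With $y'=\|\bR_n(0)\|^2$, Lemma \ref{lem:witness} gives $\ell y'<y^2\ell/y'$, whence $y'<y$. The bound on $\delta_n(0)$ follows from Lemma \ref{lem:geom}(c).

For the last claim, fix $\eps>0$ and take $\theta=(1+\eps)\sqrt{K\log d/n}\to0$. Then $2(1-e^{-H})=(1+o(1))\theta^2$, so the probability bound is $d^{1-(1+\eps)^2+o(1)}\to0$, while $\sqrt y-1=(1+o(1))\theta/2$.
\end{proof}

Both theorems are attained by paired blockmodels.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Consider the paired blockmodel with $\pi_j$ proportional to $1/(j\log^2(j+1))$ for $j\ge1$ and $2\sum_j\pi_j=1$, so that $b=\nu=1$. If $\sqrt{\log n}\ll\tau_n\ll n$, then
\[
\frac{\tau_n\,\Psi(\|\bR_n(\tau_n)\|^2)}{\log(n/\tau_n)}\to1\quad\text{in probability.}
\]
\item[(b)] For even $d$ and $K\ge d$, consider the paired blockmodel with $d/2$ pairs of weight $1/K$, which has dimension $d$ and coherence $K$. Let $d\to\infty$ and $K\ll n$. If $K\log d\ll n$, then $\delta_n(0)=(\frac12+o_\p(1))\sqrt{K\log d/n}$. If instead $\liminf K\log d/n>0$, then $\p(\delta_n(0)\ge c)\to1$ for some $c>0$.
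\end{enumerate}
\end{theorem}

The lower bounds come from finding one sufficiently unbalanced pair.

\begin{lemma}\label{lem:lower}
Fix $\eps\in(0,1)$. Let a paired blockmodel and numbers $\tau>0$, $y>1$ and $L\to\infty$ depend on $n$, and put $m=\tau(y+y\inv)$. Suppose that $\tau/y\to\infty$, that $\tau\Psi(y)\le(1-\eps)L$, and that at least $e^{(1-o(1))L}$ indices $j$ satisfy
\begin{equation}\label{eq:window}
(1+\eps/3)m\le2n\pi_j\le(1+2\eps/3)m .
\end{equation}
Then $\p(\|\bR_n(\tau)\|^2\ge y)\to1$.
\end{lemma}

\begin{proof}
The total $M_j=N_j+N_j'$ is binomial with mean $2n\pi_j$, and $m\to\infty$. By Chebyshev's inequality, an index satisfying \eqref{eq:window} has $(1+\eps/4)m\le M_j\le(1+\eps)m$ with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, at least half of these indices do so with probability tending to one. Condition on totals for which this happens. The $N_j'$ are then independent Binomial$(M_j,1/2)$ variables.

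Fix one such index, and write $M=M_j$ and $\mu=M/(1+y^2)$. Then $(1+\eps/4)\tau/y\le\mu\le2\tau/y$, so $\mu\to\infty$. Say that $j$ succeeds if $\mu-\sqrt\mu\le N_j'\le\mu$. In that case $N_j\ge y^2\mu$, and for large $n$
\[
N_j/N_j'\ge y^2,\qquad N_jN_j'\ge y^2\mu^2(1-\mu^{-1/2})>\tau^2 .
\]
By \eqref{eq:paired}, one success is enough.

Let $f(k)=k\log(2k/M)+(M-k)\log(2(M-k)/M)$. For integers $0<k<M$ we have $2^{-M}\binom Mk\ge(8k)^{-1/2}e^{-f(k)}$ \citep[Lemma 17.5.1]{cover}. Moreover,
\[
f(\mu)=MH(y)\le(1+\eps)\tau\Psi(y)\le(1-\eps^2)L .
\]
On $[\mu-\sqrt\mu,\mu]$ we have $|f'(k)|=\log((M-k)/k)\le2\theta+O(\mu^{-1/2})$, where $\theta=\log y$. Also $\mu\theta^2\le2\tau\Psi(y)\le2L$ by \eqref{eq:psi}. Hence $f\le(1-\eps^2)L+O(\sqrt L)$ on this interval, which contains at least $\sqrt\mu-1$ integers. So $j$ succeeds with conditional probability at least $\exp\{-(1-\eps^2)L-O(\sqrt L)\}$. There are at least $e^{(1-o(1))L}$ independent trials, so one succeeds with probability tending to one.
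\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\eps\in(0,1)$. For (a), let $\tau=\tau_n$ and $L=\log(n/\tau)\to\infty$. Theorem \ref{thm:main} with $u=(1+\eps)L$ gives the upper bound. For the lower bound, define $y$ by $\tau\Psi(y)=(1-\eps)L$. By \eqref{eq:psi}, $y\le2+2L/\tau$. Since $\tau^2\gg\log n$, it follows that $\tau/y\to\infty$ and $\log(n/m)=L-O(\log L)$. Condition \eqref{eq:window} asks that $j\log^2(j+1)$ lie between two distinct constant multiples of $n/m$. The number of such $j$ is of order $(n/m)/\log^2(n/m)=e^{(1-o(1))L}$, so Lemma \ref{lem:lower} applies.

For (b), the upper bound is Theorem \ref{thm:finite}. Take $L=\log d$ and $m=2n/(K(1+\eps/2))$, so that all $d/2$ pairs satisfy \eqref{eq:window}. For bounded $y$, the level $\tau=m/(y+y\inv)$ satisfies $\tau\le n/K$ and $\tau/y\to\infty$. If $K\log d\ll n$, choose $\log y=(1-\eps)\sqrt{K\log d/n}$. Then \eqref{eq:psi} gives $\tau\Psi(y)\le(1-\eps)L$ for large $n$. If $K\log d/n\ge c_0>0$, the same inequality holds for the fixed $y>1$ with $\Psi(y)=(1-\eps)c_0$. In both cases Lemmas \ref{lem:geom}(a) and \ref{lem:lower} give $\delta_n(0)\ge\|\bR_n(\tau)\|-1\ge\frac12\log y$ with probability tending to one.
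\end{proof}

We can now extend the almost sure limit of \citet{atp} to every signature.

\begin{theorem}\label{thm:limit}
Fix a bounded model, and suppose that either
\begin{enumerate}
\item[(i)] $\log n\ll\tau_n\ll n$, or
\item[(ii)] $\min(p,q)<\infty$ and $\tau_n=0$.
\end{enumerate}
Then, almost surely, there are block orthogonal matrices $\bW_n$ such that
\[
\|\bR_n(\tau_n)-\bW_n\|\to0\qquad\text{and}\qquad\bW_n\t\bR_n(\tau_n)x\to x\quad\text{for every vector }x .
\]
In case (ii), also $\bZ=\bX_0\bR_n(0)$ for all large $n$.

Conversely, consider the model of Theorem \ref{thm:sharp}(a), which has $p=q=\infty$. If $\liminf\tau_n/\log n<\infty$, then $\limsup\delta_n(\tau_n)>0$ almost surely. Moreover, $\|\bR_n(0)\|\to\infty$ in probability.
\end{theorem}

\begin{proof}
In case (i), apply Theorem \ref{thm:main}(b) with $u=4\log n$. The failure probabilities are summable, so the Borel--Cantelli lemma gives the first limit.

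In case (ii), suppose $q<\infty$; if instead $p<\infty$, use $-\bJ$ in place of $\bJ$ below. Choose $\sigma>0$ with $2\sigma\le|\lambda_j|$ for every negative $\lambda_j$. Then $\bSig+\sigma\bJ\succeq\sigma\bI$, and this matrix commutes with $\bJ$. Let $\bT=\bS+n\sigma\bJ$. For a unit vector $e$, both $e\t\bT e/n$ and $e\t\bJ\bT\bJ e/n$ lie within $\|\bE_n\|$ of $e\t(\bSig+\sigma\bJ)e\ge\sigma$. Once $\|\bE_n\|<\sigma$, we thus have $\bT\succ0$, and Lemma \ref{lem:witness} gives
\begin{equation}\label{eq:shift}
\|\bR_n(0)\|^4\le\frac{\sigma+\|\bE_n\|}{\sigma-\|\bE_n\|}.
\end{equation}
The right side tends to $1$, so Lemma \ref{lem:geom}(b) gives the first limit. If $\bP v=0$, then $w=\bJ\bZ\t v$ satisfies $w\t\bT w=\|\bP v\|^2+n\sigma v\t\bP v=0$, so $\bZ\t v=0$. Hence $\bU_0\bU_0\t\bZ=\bZ$, and the factorization follows from \eqref{eq:id}.

We prove the second limit in both cases together. The matrix $\bW_n\t\bR_n(\tau_n)$ is within $o(1)$ of the orthogonal projection $\bW_n\t\bW_n$. It therefore suffices to show that $\liminf\|\bR_n(\tau_n)e_j\|\ge1$ for each coordinate vector $e_j$. Let $f=\bZ e_j/\sqrt n$. Then $\|f\|^2\to|\lambda_j|$, and
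\[
\|(\bP/n-\lambda_j\bI)f\|=n^{-1/2}\|\bZ\bJ\bE_ne_j\|\le\sqrt b\,\|\bE_n\|\to0 .
\]
Fix $0<\eta<|\lambda_j|$. The projection of $f$ onto the eigenvectors of $\bP/n$ with eigenvalues within $\eta$ of $\lambda_j$ thus has squared norm tending to $|\lambda_j|$. These eigenvectors are eventually kept, as $\tau_n\ll n$. Since $\bR_n(\tau_n)e_j=|\bL_{\tau_n}/n|^{-1/2}\bU_{\tau_n}\t f$, we get $\liminf\|\bR_n(\tau_n)e_j\|^2\ge|\lambda_j|/(|\lambda_j|+\eta)$. Let $\eta\to0$.

For the converse, Theorem \ref{thm:sharp}(a) shows that $\|\bR_n(C\log n)\|^2\to\Psi\inv(1/C)>1$ in probability for every $C>0$. Suppose $\tau_n\le C\log n$ along a subsequence. By monotonicity in $\tau$ and Lemma \ref{lem:geom}(a), $\delta_n(\tau_n)$ exceeds a positive constant with probability tending to one along that subsequence. It therefore does so infinitely often, almost surely. Letting $C\to0$ gives $\|\bR_n(0)\|\to\infty$ in probability.
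\end{proof}

In finite rank we can say exactly when the alignment $\bW_n$ may be dropped. The first half of the next statement is Theorem 2 of \citet{atp}. The second half parallels the behaviour of principal components with tied eigenvalues \citep{anderson}, but needs no distributional assumption.

\begin{corollary}\label{cor:iff}
Fix a GRDPG, and list the nonzero eigenvalues of $\bP$ in decreasing order. If $\bD\bI_{p,q}$ has distinct eigenvalues, then $\QX\to\tQ$ almost surely for a suitable choice of eigenvector signs. If it has a repeated eigenvalue, then almost surely no choice of eigenvectors makes $\QX$ converge.
\end{corollary}

\begin{proof}
Almost surely $\bP$ has rank $d$ for all large $n$. Write $\bR=\bR_n(0)$ and $\hat\bL=\bL_0/n=\diag(\hat\lambda_j)$. By \eqref{eq:id},
\begin{equation}\label{eq:comm}
\hat\bL\bR-\bR\tL=\bR\bJ\bE_n .
\end{equation}
Theorem \ref{thm:limit} then gives $\hat\bL-\bW_n\tL\bW_n\t\to0$, so $\hat\bL\to\tL$ by Weyl's inequality. Thus $\bR$ is bounded, and each of its limit points is an orthogonal matrix commuting with $\tL$. If the $\lambda_j$ are distinct, such a matrix is diagonal. Choosing signs so that $\bR_{jj}\ge0$ gives $\bR\to\bI$.

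Now suppose $\lambda_i=\lambda_{i+1}=\lambda$, and let $a_n=\sqrt{2\log\log n/n}$. Apply the law of the iterated logarithm to $Z\t\mathbf CZ$ for all rational matrices $\mathbf C$. It shows that, almost surely, $\bE_n=O(a_n)$ and, by continuity,
\begin{equation}\label{eq:lil}
\limsup_n\tr(\mathbf C\bE_n)/a_n=\operatorname{Var}(Z\t\mathbf CZ)^{1/2}\qquad\text{for every real matrix }\mathbf C .
\end{equation}
Fix a sample path with all these properties, and suppose $\bR\to\bW$ for some choice of eigenvectors. Then $\bW$ is orthogonal and commutes with $\tL$, $\bJ$ and $\bSig$. Let $\bE'=\sign(\lambda)\bW\bE_n\bW\t$. Multiplying \eqref{eq:comm} on the right by $\bW\t$ gives
\[
(\hat\lambda_j-\lambda)\big(1\{j=k\}+o(1)\big)=\bE'_{jk}+o(a_n),\qquad j,k\in\{i,i+1\}.
\]
The diagonal equations give $\hat\lambda_j-\lambda=\bE'_{jj}+o(a_n)=O(a_n)$. Hence $\bE'_{i,i+1}=o(a_n)$. Since $\hat\lambda_i\ge\hat\lambda_{i+1}$, also $\bE'_{i+1,i+1}-\bE'_{ii}\le o(a_n)$.

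Let $\xi$ and $\zeta$ be coordinates $i$ and $i+1$ of $\bW Z$, with $\bW$ held fixed. By \eqref{eq:lil}, both $\xi\zeta$ and $\xi^2-\zeta^2$ have variance zero. Both have mean zero, because $\bW\bSig\bW\t=\bSig$. So $\xi=\zeta=0$ almost surely, which contradicts $\E\xi^2=|\lambda|$.
\end{proof}

\subsection{Explanation}

Why should the divergence of a biased coin govern every kernel? By \eqref{eq:paired}, a pair of classes with eigenvalue near $\tau$ has squared distortion $y$ when its sizes are near $\tau y$ and $\tau/y$. A fair coin produces such a split with probability roughly $e^{-\tau\Psi(y)}$, and a sample has room for roughly $n/\tau$ such pairs. Lemma \ref{lem:witness} shows that in any model a distortion produces two directions, $e$ and $\bJ e$, that play the part of the two classes. Lemma \ref{lem:mgf} shows that the exponential moment bound for the coin holds for all directions at once.

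The worst-case model of Theorem \ref{thm:sharp}(a) therefore has three regimes. For $\log n\ll\tau\ll n$, the excess $\|\bR_n(\tau)\|-1$ is asymptotic to $\frac12\sqrt{\log(n/\tau)/\tau}$. For $\tau=C\log n$, the squared norm tends to $\Psi\inv(1/C)$. For $\sqrt{\log n}\ll\tau\ll\log n$, it is asymptotic to $(\log_2n)/\tau$, because $\Psi(y)/y\to\log2$.

\subsection{Relation to Earlier Work}

The limits in \citet{solanki}, \citet{atp} and \citet{atp2} are for a fixed distribution in fixed dimension. In that setting, Theorem \ref{thm:finite} gives $\delta_n(0)=O_\p(n^{-1/2})$, and it gives the rate $\sqrt{\log n/n}$ at polynomially small failure probability. It also shows that the distribution enters only through $d$ and $K$.

In infinite rank, \citet{lei} estimates the canonical positions under assumptions on eigenvalue decay and separation, and \citet{tangcape} obtain row-wise expansions under a gap at the truncation point. Both papers also handle the Bernoulli noise in $\mathbf A$, which we do not. Recent bounds for eigenspaces of kernel matrices \citep{stankewitz,bae} are governed by relative eigengaps. No gap appears in our results because $\bW_n$ need not match a prescribed population eigenspace.

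\section{Applications}

\subsection{Uniform Convergence of the Embedding}

Control of the transition matrix passes directly to the rows of the spectral embedding.

\begin{corollary}\label{cor:rows}
On the event of Theorem \ref{thm:main}, $\|\bX_\tau\|_{2,\infty}^2\le b\,\Psi\inv(bu/\tau)$. If also $bu/\tau\le1/4$, then $\|\bX_\tau-\bZ\bW\t\|_{2,\infty}\le\frac54b\sqrt{u/\tau}$. In either case of Theorem \ref{thm:limit}, if $\Phi(\Omega)$ is relatively compact, then $\|\bX_{\tau_n}\bW_n-\bZ\|_{2,\infty}\to0$ almost surely.
\end{corollary}

\begin{proof}
By \eqref{eq:id}, row $i$ of $\bX_\tau$ is $\bJ_\tau\bR\bJ Z_i$. Since $\|Z_i\|^2\le b$ and $\bJ_\tau\bW\bJ=\bW$, the first two claims follow. Row $i$ of $\bX_{\tau_n}\bW_n$ is $\bJ\bW_n\t\bR_n(\tau_n)\bJ Z_i$. The operators acting on $Z_i$ here are uniformly bounded and converge pointwise to the identity, so they converge uniformly on relatively compact sets.
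\end{proof}

For a general indefinite kernel, \citet[(3.14)]{tangcape} bound $\|\bX_\tau\|_{2,\infty}^2$ by $n/\tau$. For bounded models, Corollary \ref{cor:rows} replaces this by $(1+o(1))b$ whenever $\tau\gg\log n$.

\subsection{Limiting Covariance}

For a fixed GRDPG the fluctuations of $\QX$ are Gaussian. For $z\in\mathbb{R}^d$, define a symmetric matrix by
\[
\mathbf\Gamma(z)_{jk}=\frac{z_jz_k}{|\lambda_j|+|\lambda_k|}\,1\{\lambda_j\lambda_k<0\}.
\]

\begin{corollary}\label{cor:clt}
Fix a GRDPG, with or without repeated eigenvalues, and let $\bW_n$ be the polar factor of $\QX\tQ\inv$. Then $\sqrt n(\bW_n\t\QX-\tQ)$ converges in distribution to $\mathbf G\tQ$, where $\mathbf G$ is the centered Gaussian matrix with the covariance of $\mathbf\Gamma(Z)$. If $q\ge1$, this covariance is nonzero.
\end{corollary}

\begin{proof}
Take $n$ large enough that $\bP$ has rank $d$, and let $\bR=\bR_n(0)$ and $\bM=\bR\t\bR=\bI+\mathbf N$. By \eqref{eq:shift} and Lemma \ref{lem:geom}(a), $\mathbf N=O(\|\bE_n\|)$. By \eqref{eq:id}, $\bM\bJ\bS\bJ\bM=\bR\t|\bL_0|\bR=\bS$. Expanding this identity gives
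\[
\mathbf N\bSig+\bSig\mathbf N=\bE_n-\bJ\bE_n\bJ+O(\|\bE_n\|^2).
\]
We solve entrywise and use $\|\bE_n\|=O_\p(n^{-1/2})$ to get
\[
\bW_n\t\bR=\bM^{1/2}=\bI+\frac1n\sum_{i=1}^n\mathbf\Gamma(Z_i)+O_\p(n\inv).
\]
The summands are bounded and centered, so the central limit theorem applies. If $\mathbf\Gamma(Z)=0$ almost surely, then $\|Z_+\|\,\|Z_-\|=0$. By \eqref{eq:b} this forces $Z_-=0$, so $q=0$.
\end{proof}

\begin{remark}
These fluctuations matter at the $\sqrt n$ scale. Corollary 3 of \citet{atp} asserts that $\sqrt n(\hat U_n-U_n)\to0$, where $\hat U_n$ and $U_n$ are the same nondegenerate $U$-statistic computed from the adjacency spectral embedding and from the canonical positions. That statement needs a correction term. Take two classes with probabilities $\pi\ne1/2$ and $\pi'=1-\pi$, with all edges between the classes and none within. Then $\mathbf A=\bP$, and the eigenvalues $\pm\sqrt{\pi\pi'}$ are distinct. Use canonical coordinates, so that $\tQ=\bI$, and take the order-one kernel $\|x\|^4$. With class sizes $N,N'>0$, its values on the embedding are $N'/N$ and $N/N'$, so $\hat U_n=1$. Its values on the canonical positions are $\pi'/\pi$ and $\pi/\pi'$, so $\sqrt n(U_n-1)$ has a nondegenerate normal limit.
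\end{remark}

\section{Conclusion}

Model-based nonidentifiability is controlled by the imbalance between the sample second moment and its reflection, and a union of complete bipartite graphs is the worst case for that imbalance. This gives the exact worst-case size of the transition matrix in arbitrary rank and in growing dimension, together with the thresholds $\tau\gg\log n$ and $n\gg K\log d$. Subspace nonidentifiability behaves differently: in finite rank, a single repeated eigenvalue already rules out convergence without alignment.

The optimality statements are over classes of models, and a particular smooth kernel may behave better. The constant $\frac54$ in Theorem \ref{thm:main}(b) is not claimed to be optimal, although Theorem \ref{thm:sharp}(a) shows that it cannot be lowered below $\frac12$.

\end{document}
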